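# Bayesian regression with misspecified heteroskedasticity: robustness and random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which priors for the error covariance give valid credible intervals in a Gaussian regression whose conditional mean is correct, but whose error distribution and covariance model may both be wrong. Observations or clusters are iid with covariates in a compact set. The covariance prior is bounded below and satisfies an entropy condition. The main result is that credible intervals have at least nominal asymptotic coverage at every data generating process with a unique pseudo true covariance, which is the generic case, if and only if the support of the prior is closed under adding the covariance of random regression coefficients. In a linear regression with $d$ coefficients, $d(d+1)/2$ extra parameters therefore make any such prior robust to heteroskedasticity and within-cluster dependence of unknown form. The true covariance need not be smooth or consistently estimated. Under fourth moments and a prior mass condition, a sample size dependent prior removes the uniqueness requirement. For a single linear combination of the coefficients, one extra parameter is enough. Under symmetric errors, random coefficients also control Bayes factors for local alternatives in finite samples, without entropy or moment conditions.

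*Keywords:* Bayesian regression; Heteroskedasticity; Clustering; Misspecification; Bernstein–von Mises theorem; Random coefficients; Sandwich variance

## 1. Introduction

Consider the regression $Y_i=X_i\beta_0+\epsilon_i$ with $E(\epsilon_i|X_i)=0$, where $Y_i$ is one response or the vector of responses in a cluster. Since White (1980) and Liang and Zeger (1986), frequentist inference on $\beta_0\in\mathbb R^d$ has not required a correct model for the error covariance. A Gaussian likelihood with a wrong covariance model, in contrast, typically gives a posterior of the wrong width (Müller, 2013). Norets (2015) proved that the width is right, even for non-normal errors, when a nonparametric prior learns the true variance function fast enough. Such learning calls for smoothness, and for very large samples when there are several covariates or the covariance is a matrix. This leaves a basic question open: which Gaussian regressions can be trusted when they do *not* learn the covariance?

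The main result answers this question for covariance priors that are bounded below and satisfy an entropy condition. Let $\mathcal S$ be the support of the prior. Credible intervals are asymptotically valid at every data generating process (DGP) with a unique pseudo true covariance if and only if

$$\Sigma\in\mathcal S,\quad \Lambda\succeq0\quad\Longrightarrow\quad \Sigma+X\Lambda X'\in\mathcal S. \tag{1}$$

The added term is the covariance generated by coefficients that vary across observations with covariance $\Lambda$, as in Hildreth and Houck (1968) and Swamy (1970). No coefficient has to be random in the DGP. With an intercept and one regressor, for example, letting the variance be a quadratic in the regressor protects against heteroskedasticity of any shape. If the true covariance lies in $\mathcal S$, the posterior is also semiparametrically efficient. When (1) fails, undercoverage occurs already with normal errors. The theorem covers nonlinear means as well, with the Jacobian of the mean in place of $X$.

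Sufficiency rests on an identity. Let $s_i=X_i'\Sigma_i^{-1}(Y_i-X_i\beta)$ with $\Sigma_i=S_i+X_i\Lambda X_i'$. The derivative of the Gaussian log likelihood with respect to $\Lambda$ is

$$\frac12\sum_i\left(s_is_i'-X_i'\Sigma_i^{-1}X_i\right).$$

Fitting $\Lambda$ thus forces the middle of the sandwich formula to equal the information matrix, or to be smaller if the constraint $\Lambda\succeq0$ binds. The identity is a case of the observation of Chesher (1984) that the information matrix test of White (1982) is a score test for parameter heterogeneity. What is new is its use to calibrate a misspecified posterior, and the converse: within this class of priors, nothing else works. The converse adapts the argument of Bony (1969) and Brezis (1970) for flow-invariant sets, and does not require $\mathcal S$ to be smooth or convex.

There are three further results.

- Under fourth moments and a prior mass condition, a sample size dependent reweighting of the prior makes the characterization hold at every DGP.
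- Validity for one linear combination $c'\beta$ is equivalent to invariance of $\mathcal S$ under a single differential equation. In the linear model this gives a covariance model with one parameter that is valid at every DGP with four moments.
- For the linear model with symmetric errors, a finite sample bound on Bayes factors holds when random coefficients are added to an arbitrary covariance prior that is bounded below.

Earlier routes to robust Bayesian inference are of three kinds. Lancaster (2003), Poirier (2011), Szpiro et al. (2010) and Lewis (2022) recover sandwich standard errors from flexible models with discrete support. These approaches, unlike the present one, can dispense with a correct mean. Startz (2012), Müller (2013), Hoff and Wakefield (2013) and Frazier et al. (2023) replace the likelihood by one built from estimators or scores, and Li and Rice (2024) change the loss function. Norets (2015), Pelenis (2014), Chib et al. (2022) and Walker (2024) estimate the variance function or the conditional distribution nonparametrically, or use a growing set of moments. Here the posterior is the ordinary one in a Gaussian regression, which in the linear case can be finite dimensional.

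The results also bear on mixed models. Barr et al. (2013) recommend including all random slopes, mainly on simulation evidence. Wang et al. (2021) prove that model-based standard errors from a random intercept model are robust in cluster randomized trials with equal allocation. Condition (1) gives a general reason for the first recommendation and shows what cannot be omitted.

Sections 2 and 3 set out the DGP and the model. Section 4 contains the characterization, and Section 5 applies it to specific priors. Section 6 concludes, and Section 7 collects the proofs.

## 2. Data generating process

The sample consists of $n$ iid pairs $(W_i,Y_i)$ with $Y_i\in\mathbb R^m$. The case $m=1$ is a cross section, and $m>1$ describes a cluster, a panel unit or a system of equations. Smaller clusters can be padded with zeros. The support $\mathcal W$ of the covariate $W$ is a compact metric space of arbitrary dimension.

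Let $B\subset\mathbb R^d$ be compact and convex with a nonempty interior. The regression function $\mu:\mathcal W\times B\to\mathbb R^m$ is continuous. Its $m\times d$ Jacobian $X_\beta(w)=\partial\mu(w,\beta)/\partial\beta'$ is continuous, and Lipschitz in $\beta$ uniformly in $w$. Distinct values of $\beta$ give distinct functions $\mu(\cdot,\beta)$, and $E(X_\beta'X_\beta)$ is nonsingular for every $\beta\in B$. The *linear model* is $\mu(w,\beta)=X(w)\beta$.

The function $\mu$ and the distribution of $W$ are fixed throughout. A DGP is a choice of $\beta_0$ in the interior of $B$ and of a conditional distribution for $\epsilon$ such that

$$Y=\mu(W,\beta_0)+\epsilon,\qquad E(\epsilon|W)=0,\qquad E|\epsilon|^2<\infty.$$

The true covariance $\Omega(w)=E(\epsilon\epsilon'|W=w)$ may be discontinuous, unbounded or singular. We write $X=X_{\beta_0}$ and drop the argument $W$ inside expectations. The spectral norm is $\|\cdot\|$, and $\succeq$ is the positive semidefinite order.

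## 3. Model, prior, and pseudo true parameter values

The working model is

$$Y_i\,|\,W_i,\beta,\Sigma\ \sim\ N\big(\mu(W_i,\beta),\Sigma(W_i)\big).$$

The function $\Sigma$ belongs to the space $\mathcal C$ of continuous symmetric matrix functions on $\mathcal W$, with norm $\|\Sigma\|_\infty=\sup_w\|\Sigma(w)\|$. Under the prior, $\beta$ has a continuous positive density $p$ on $B$. Independently, $\Sigma$ has a distribution $\Pi$ with (closed) support $\mathcal S\subset\mathcal C$. Posterior distributions are written $\Pi(\cdot|\text{data})$.

**Assumption 1.** There is $a>0$ such that $\Sigma(w)\succeq aI$ for all $\Sigma\in\mathcal S$ and $w\in\mathcal W$. The sup norm covering numbers of $\mathcal N=\{\Sigma/\|\Sigma\|_\infty:\Sigma\in\mathcal S\}$ satisfy $\int_0^1\sqrt{\log N(r,\mathcal N)}\,dr<\infty$.

The assumption restricts the prior and says nothing about $\Omega$. The scale of $\Sigma$ may be unbounded. The entropy condition holds for subsets of a finite dimensional space and for Lipschitz families with a bounded finite dimensional parameter. If $\mathcal W$ is a convex body in $\mathbb R^k$, it also holds for subsets of a Hölder ball of order greater than $k/2$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

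The Kullback–Leibler criterion is minimized over $\beta$ at $\beta_0$, whatever the value of $\Sigma$ (Gourieroux et al., 1984). The pseudo true covariances form the set

$$\mathcal M(\Omega)=\operatorname*{argmin}_{\Sigma\in\mathcal S}L(\Sigma;\Omega),\qquad L(\Sigma;\Omega)=E\left[\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}\Omega)\right].$$

**Lemma 1.** *Let Assumption 1 hold.*

*(i) $\mathcal M(\Omega)$ is nonempty and compact. It equals $\{\Omega\}$ if $\Omega\in\mathcal S$.*

*(ii) If $\Sigma^*\in\mathcal M(\Omega)$ and $s\in(0,1]$, then $\mathcal M((1-s)\Omega+s\Sigma^*)=\{\Sigma^*\}$.*

*(iii) Among integrable positive semidefinite functions with the $L_1$ metric, those $\Omega$ with a unique pseudo true covariance form a dense $G_\delta$ set.*

## 4. Characterization of robust priors

Define

$$H(\Sigma)=E(X'\Sigma^{-1}X),\qquad J(\Sigma,\Omega)=E(X'\Sigma^{-1}\Omega\Sigma^{-1}X).$$

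For $c\neq0$, consider the equal-tailed credible interval for $c'\beta$. Call it *valid* at a DGP if its limiting coverage is at least the nominal level, and *exact* if the two are equal. By (3) below, neither property depends on the level in the cases considered.

**Theorem 1.** *Let Assumption 1 hold. At any DGP with $\mathcal M(\Omega)=\{\Sigma^*\}$, put $H=H(\Sigma^*)$, $J=J(\Sigma^*,\Omega)$ and $Z_n=H^{-1}n^{-1/2}\sum_iX(W_i)'\Sigma^*(W_i)^{-1}\epsilon_i$. Then*

$$d_{TV}\Big(\Pi\big[\sqrt n(\beta-\beta_0)\,|\,\text{data}\big],\,N(Z_n,H^{-1})\Big)\xrightarrow{P}0,\qquad Z_n\Rightarrow N(0,H^{-1}JH^{-1}). \tag{2}$$

*Moreover, the following statements are equivalent.*

*(a) $\Sigma+X_\beta\Lambda X_\beta'\in\mathcal S$ for all $\Sigma\in\mathcal S$, $\beta\in B$ and $\Lambda\succeq0$.*

*(b) At every DGP with a unique pseudo true covariance, $H^{-1}\succeq H^{-1}JH^{-1}$, and the credible intervals for all $c'\beta$ are valid.*

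*(c) These intervals are valid at every DGP with normal errors, a continuous positive definite $\Omega$ and a unique pseudo true covariance.*

*Under (a), all the intervals are exact if $\Sigma^*-X\Lambda X'\in\mathcal S$ for some $\Lambda\succ0$. They are also exact if $\Omega\in\mathcal S$, and then $H^{-1}=[E(X'\Omega^{-1}X)]^{-1}$ is the efficiency bound of Chamberlain (1987).*

The approximation (2) is proved by standard methods (compare Berk, 1966; Kleijn and van der Vaart, 2012; Norets, 2015). The substance of the theorem is the equivalence. By (2), the interval with nominal level $2\Phi(z)-1$ has limiting coverage

$$2\Phi\left(z\sqrt{v'Hv/v'Jv}\right)-1,\qquad v=H^{-1}c, \tag{3}$$

where the value is 1 if $v'Jv=0$.

Condition (a) forces $\mathcal S$ to be unbounded, so one might suspect that necessity only reflects very large true variances. The next theorem shows that the obstruction is local. It also treats one linear combination at a time. Fix $\beta_0$ and $c\ne0$, and consider the equation

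$$\dot\Sigma_t=X\,u(\Sigma_t)u(\Sigma_t)'X',\qquad u(\Sigma)=\frac{H(\Sigma)^{-1}c}{|H(\Sigma)^{-1}c|}. \tag{4}$$

Writing $\Sigma_t=\Sigma_0+X\Lambda_tX'$ turns (4) into a smooth ordinary differential equation for $\Lambda_t$, with $\Lambda_0=0$. For $t\ge0$ the solution satisfies $\Lambda_t\succeq0$ and $\operatorname{tr}\Lambda_t=t$. It therefore exists uniquely for all $t\geq0$, and also for $t<0$ close to zero.

**Theorem 2.** *Let Assumption 1 hold, and let $\Sigma_t$ solve (4) with $\Sigma_0\in\mathcal S$. All DGPs below have coefficient $\beta_0$.*

*(i) If $\Sigma_t\in\mathcal S$ for all small $t>0$, the interval for $c'\beta$ is valid at every DGP with $\mathcal M(\Omega)=\{\Sigma_0\}$. If the same is true for all small $|t|$, the interval is exact there.*

*(ii) If $\Sigma_t\notin\mathcal S$ for arbitrarily small $t>0$, every neighborhood of $\Sigma_0$ in $\mathcal C$ contains a positive definite $\Omega$ with a unique pseudo true covariance at which, under normal errors, the limiting coverage is strictly below the nominal level. If $\Sigma_t\notin\mathcal S$ for $t<0$ arbitrarily close to zero, the same holds with coverage strictly above the nominal level.*

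*Consequently, the interval is valid at every DGP with a unique pseudo true covariance if and only if no trajectory of (4) leaves $\mathcal S$ in forward time.*

When several pseudo true covariances exist, the posterior chooses among them with the same data that determine the estimate of $\beta$. This is a model selection effect, and no coverage claim is made for a fixed prior in that case. A prior that depends on $n$ can break all ties in advance.

**Theorem 3.** *Let Assumption 1 hold. Suppose that for each $\Sigma\in\mathcal S$ there is $\gamma>0$ such that $\Pi(\tilde\Sigma:\|\tilde\Sigma-\Sigma\|_\infty\le r)\ge\exp(-r^{-\gamma})$ for all small $r$. Then there are priors $\Pi_n$, equivalent to $\Pi$ and constructed from $\Pi$ alone, such that at every DGP with $E|\epsilon|^4<\infty$, (2) holds for some $\Sigma^*\in\mathcal M(\Omega)$. Under these priors, the intervals for all $c'\beta$ are valid at every such DGP if and only if condition (a) holds.*

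All asymptotic statements are pointwise in the DGP. Assumption 1 excludes priors whose support is a full function space, such as the integrated Brownian motion in Norets (2015), so Theorem 1 does not contain his theorem. It shows that validity, as distinct from efficiency, needs far less than such a prior provides.

## 5. Examples of priors

### 5.1. Adding random coefficients

Let the *baseline* covariance $S$ have any prior that satisfies Assumption 1. It can be homoskedastic, parametric, or supported on a Hölder ball as in Section 3.

**Proposition 1.** *Each of the following priors satisfies Assumption 1 and condition (a), and its support contains that of the baseline.*

*(i) In the linear model, $\Sigma=S+X\Lambda X'$, where $\Lambda$ is independent of $S$ and has full support on the positive semidefinite matrices.*

*(ii) For a nonlinear mean, suppose that $\mathcal W$ is a convex body in $\mathbb R^k$ and that the functions $X_\beta$, $\beta\in B$, are bounded in a Hölder norm of order greater than $k/2$. Take*

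$$\Sigma=S+\sum_{j=1}^NX_{b_j}u_ju_j'X_{b_j}',$$

*where $N$ has full support on $\{0,1,\dots\}$, the pairs $(b_j,u_j)$ are iid with full support on $B\times\mathbb R^d$, and $S$, $N$ and the pairs are independent.*

The model in (i) is a linear mixed model with an unrestricted covariance for all random coefficients. By Theorem 1, the extra parameters cost nothing asymptotically if the baseline is correct. They also cannot be economized on: every robust support contains a translate of the whole cone $\{X\Lambda X':\Lambda\succeq0\}$.

The bound on cluster sizes can be dropped. Suppose that clusters are iid with an arbitrary size distribution, that $S$ is a known positive definite matrix for each cluster, and that $\Lambda_0\succ0$ is fixed. Use the working covariance $S_0+X\Lambda X'$, where $S_0=S+X\Lambda_0X'$. Write the polar decomposition $S_0^{-1/2}X=U\tilde X$, with $\tilde X=(X'S_0^{-1}X)^{1/2}$. The likelihood for $(\beta,\Lambda)$ is proportional to that of the $d$-dimensional regression of $U'S_0^{-1/2}Y$ on $\tilde X$ with covariance $I+\tilde X\Lambda\tilde X$. The new covariate is bounded, because $\tilde X^2\preceq\Lambda_0^{-1}$. If $\Omega\preceq CS_0$ for a constant $C$, the new error has second moment at most $Cd$. Theorem 1 then applies to this regression, provided $E\tilde X^2$ is nonsingular, even if cluster sizes have an infinite mean.

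### 5.2. One extra parameter

In the linear model, a single trajectory of (4) is a valid model for $c'\beta$. It depends on the distribution of $W$, which can be replaced by the empirical distribution. Fix a positive definite $S\in\mathcal C$, write $X_i=X(W_i)$ and $S_i=S(W_i)$, and let

$$\hat H(\Lambda)=\frac1n\sum_iX_i'(S_i+X_i\Lambda X_i')^{-1}X_i,\qquad \hat u(\Lambda)=\frac{\hat H(\Lambda)^{-1}c}{|\hat H(\Lambda)^{-1}c|}.$$

Let $\hat\Lambda_t$ solve $d\hat\Lambda_t/dt=\hat u(\hat\Lambda_t)\hat u(\hat\Lambda_t)'$ with $\hat\Lambda_0=0$. This curve is defined once $\sum_iX_i'X_i$ is nonsingular. It involves only the covariates, on which the analysis conditions.

**Proposition 2.** *In the linear model, let $\Sigma=S+X\hat\Lambda_tX'$, and give $t$ an exponential prior with rate $n^{3/4}$. At every DGP with $E|\epsilon|^4<\infty$, the credible interval for $c'\beta$ is valid. It is exact if $\Omega(W)\succ S(W)$ almost surely.*

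No uniqueness condition is needed here, and there is one covariance parameter regardless of the number of controls.

### 5.3. Priors that are not robust

Let $m=1$, $X(w)=(1,w)$ and $\mathcal W=[1,2]$, and let the slope be the parameter of interest. Then $u(\Sigma)$ is proportional to $(-\bar w,1)'$, where $\bar w=E(W/\Sigma)/E(1/\Sigma)>0$. Equation (4) therefore adds to the variance a quadratic with a positive leading coefficient and a negative linear coefficient. Every trajectory immediately leaves each of the following families:

- the constant variances;
- the multiplicative variances $\exp(\theta_0+\theta_1w)$ of Harvey (1976);
- the variances $\theta_0+\theta_1w^2$ generated by an *uncorrelated* random intercept and slope.

By Theorem 2, any prior on one of these families that satisfies Assumption 1 undercovers at DGPs arbitrarily close to each point of its support. In particular, a random slope on the variable of interest is not enough.

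For a nonlinear mean, a robust prior may have to be infinite dimensional. If $\mu(w,\beta)=e^{\beta w}$ on $[1,2]$, the functions $X_\beta^2=w^2e^{2\beta w}$ are linearly independent. Condition (a) then forces $\mathcal S$ to contain convex sets of every finite dimension.

### 5.4. Unrestricted baselines in finite samples

With symmetric errors, random coefficients give some protection however complex the baseline is. Consider the linear model conditionally on the covariates, with working covariances $S_i+X_i\Lambda X_i'$. Let $(S_1,\dots,S_n)$ have any prior under which $S_i\succeq aI$. Subject to this bound, the prior may be built from trees, neural networks or scale mixtures. Let $\Lambda$ be independent of it, with density proportional to $\exp(-\tau\operatorname{tr}\Lambda)$ on the positive semidefinite matrices, where $\tau>0$. Denote by $M(\beta)$ the likelihood integrated over these priors.

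**Proposition 3.** *Suppose that the errors are independent and that each $\epsilon_i$ has the same distribution as $-\epsilon_i$. They need not be identically distributed or have any moments. Then, for every $n$ and $b\in\mathbb R^d$,*

$$E\,\frac{M(\beta_0+b)}{M(\beta_0)}\le\exp\Big(\tau|b|^2+\frac{3}{4a^2}\sum_i|X_ib|^4\Big).$$

Now take any prior for the alternative that is supported on $|\beta-\beta_0|\le r$. By Markov's inequality, the Bayes factor against the true value exceeds $1/\alpha$ with probability at most

$$\alpha\exp\Big(\tau r^2+\tfrac34a^{-2}r^4\sum_i\|X_i\|^4\Big).$$

For bounded regressors and $r=o(n^{-1/4})$, this is $\alpha(1+o(1))$, uniformly over baselines and symmetric error distributions. Without random coefficients no such bound holds. With known $S_i$ and normal errors, the expected likelihood ratio is $\exp\{\frac12\sum_ib'X_i'S_i^{-1}(\Omega_i-S_i)S_i^{-1}X_ib\}$, which is unbounded in the true covariances $\Omega_i$.

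## 6. Conclusion

Among Gaussian regressions with a correct mean and a covariance prior satisfying Assumption 1, robustness to the covariance model is equivalent to closure under random coefficients. Validity and efficiency thus have different sources. Flexible modeling of the variance delivers efficiency, while in the linear model validity takes only finitely many parameters. When the covariance model is wrong, the intervals can be conservative, and they need not be shorter than robust least squares intervals. Uniform coverage and misspecified means are not addressed here.

## 7. Proofs

Constants $C$ may change from line to line. Let $\mathcal S_R=\{\Sigma\in\mathcal S:\|\Sigma\|_\infty\le R\}$ and $e_\beta=\mu(\cdot,\beta)-\mu(\cdot,\beta_0)$. Let $L_n(\beta,\Sigma)$ be the sample average of

$$\ell_{\beta,\Sigma}=\log\det\Sigma+(\epsilon-e_\beta)'\Sigma^{-1}(\epsilon-e_\beta).$$

The likelihood is proportional to $\exp(-nL_n/2)$, and

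$$\bar L(\beta,\Sigma)=E\ell_{\beta,\Sigma}=L(\Sigma;\Omega)+E(e_\beta'\Sigma^{-1}e_\beta).$$

Write $L^*=\min_{\mathcal S}L(\cdot\,;\Omega)$. For positive definite $\Omega,\Sigma\in\mathcal C$, put

$$K(\Omega,\Sigma)=L(\Sigma;\Omega)-L(\Omega;\Omega)=E\sum_j(\lambda_j-1-\log\lambda_j),$$

where the $\lambda_j$ are the eigenvalues of $\Sigma^{-1/2}\Omega\Sigma^{-1/2}$. If the eigenvalues of $\Omega$ and $\Sigma$ lie in a fixed compact subinterval of $(0,\infty)$, then $\lambda_j-1-\log\lambda_j\ge(\lambda_j-1)^2/C$. Hence

$$E\|\Omega-\Sigma\|^2\le CK(\Omega,\Sigma). \tag{5}$$

As $W$ has full support, $K(\Omega,\Sigma)=0$ only if $\Sigma=\Omega$. Lemmas 2–5, which are used in the next three proofs, follow the proof of Theorem 2.

**Proof of Lemma 1.** The function $L(\cdot\,;\Omega)$ is continuous. By Lemma 2, it tends to infinity with $\|\Sigma\|_\infty$, and each $\mathcal S_R$ is compact. Thus $\mathcal M(\Omega)$ is nonempty and compact, and every minimizing sequence has a subsequence converging to one of its points. The rest of (i) follows from (5).

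For (ii), note that

$$L(\Sigma;(1-s)\Omega+s\Sigma^*)=(1-s)L(\Sigma;\Omega)+sL(\Sigma;\Sigma^*).$$

Both terms are minimized at $\Sigma^*$, and the second has no other minimizer.

Part (iii) follows the argument of Stechkin (1963) for nearest points. Density comes from (ii). If $\Omega_j\to\Omega$ in $L_1$, then $L(\cdot\,;\Omega_j)\to L(\cdot\,;\Omega)$ uniformly on $\mathcal S$, because $\Sigma^{-1}\preceq a^{-1}I$. Any choice of $\Sigma_j\in\mathcal M(\Omega_j)$ is therefore a minimizing sequence for $\Omega$. It follows that $\{\Omega:\operatorname{diam}\mathcal M(\Omega)<1/k\}$ is open for each $k$. The intersection of these sets is the set in (iii). □

**Proof of Theorem 1.** Lemmas 3 and 4 give (2). The endpoints of the credible interval for $\sqrt n\,c'(\beta-\beta_0)$ are then $c'Z_n\pm z(v'Hv)^{1/2}+o_P(1)$, and $c'Z_n\Rightarrow N(0,v'Jv)$. This proves (3). The interval is valid exactly when $v'(H-J)v\ge0$.

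For any vector $u$, differentiation under the expectation gives

$$\frac{d}{dt}L(\Sigma+tXuu'X';\Omega)\Big|_{t=0}=u'\big[H(\Sigma)-J(\Sigma,\Omega)\big]u. \tag{6}$$

Suppose (a) holds. Then $\Sigma^*+tXuu'X'\in\mathcal S$ for $t\ge0$, so (6) is nonnegative at $\Sigma^*$ for every $u$. Hence $J\preceq H$, which gives (b). If $\Sigma^*-X\Lambda X'\in\mathcal S$ for some $\Lambda\succ0$, then

$$\Sigma^*+tXuu'X'=(\Sigma^*-X\Lambda X')+X(\Lambda+tuu')X'\in\mathcal S$$

for all small $|t|$. In that case (6) vanishes and $J=H$. If $\Omega\in\mathcal S$, then $\Sigma^*=\Omega$ and again $J=H$.

Clearly (b) implies (c). Suppose (c) holds. Fix an interior $\beta_0$, a point $\Sigma_0\in\mathcal S$ and a unit vector $u$, and put $\Sigma_t=\Sigma_0+tXuu'X'$ for $t\geq 0$. Take any $\bar\Sigma\in\mathcal M(\Sigma_t)$. By Lemma 1(ii), $\bar\Sigma$ is the unique pseudo true covariance for $\Omega=(\Sigma_t+\bar\Sigma)/2$. Apply (c) to the normal DGP with this $\Omega$ and to $c=H(\bar\Sigma)u$. Since $J$ is linear in its second argument and $J(\bar\Sigma,\bar\Sigma)=H(\bar\Sigma)$,

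$$\tfrac12u'\big[J(\bar\Sigma,\Sigma_t)-H(\bar\Sigma)\big]u=u'\big[J(\bar\Sigma,\Omega)-H(\bar\Sigma)\big]u\le0.$$

Lemma 5 with $C_0=0$ shows that $\Sigma_t\in\mathcal S$ for all $t\ge0$. Every $\Lambda\succeq0$ is a finite sum of matrices $tuu'$, so (a) holds for interior $\beta$. It extends to all of $B$ because $\mathcal S$ is closed and $X_\beta$ is continuous in $\beta$. □

**Proof of Theorem 2.** The derivative of $L(\Sigma_t;\Omega)$ at zero is (6) with $\Sigma=\Sigma_0$ and $u=u(\Sigma_0)$. This $u$ is a positive multiple of the vector $v$ in (3). In the setting of (i), the derivative is nonnegative, and it is zero if the curve stays in $\mathcal S$ on both sides. This proves (i).

For (ii), suppose that an open neighborhood $\mathcal U$ of $\Sigma_0$, consisting of positive definite functions, contains no $\Omega$ with the stated undercoverage property. Choose $T>0$ such that $\Sigma_t\in\mathcal U$ for $t\in[0,T]$. For such $t$ and any $\bar\Sigma\in\mathcal M(\Sigma_t)$, write

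$$\Delta=\Sigma_t-\bar\Sigma,\qquad\Gamma=J(\bar\Sigma,\Sigma_t)-H(\bar\Sigma)=E(X'\bar\Sigma^{-1}\Delta\bar\Sigma^{-1}X).$$

For small $s>0$, the function $\Omega=(1-s)\Sigma_t+s\bar\Sigma$ lies in $\mathcal U$ and has the unique pseudo true covariance $\bar\Sigma$. Also $J(\bar\Sigma,\Omega)-H(\bar\Sigma)=(1-s)\Gamma$. So (3) gives $\bar u'\Gamma\bar u\le0$, where $\bar u=u(\bar\Sigma)$.

By the first claim of Lemma 5, the functions $\bar\Sigma$ are uniformly bounded. The eigenvalues of $H(\bar\Sigma)$ and $H(\Sigma_t)$ thus lie in a fixed compact subinterval of $(0,\infty)$. With $u_t=u(\Sigma_t)$, it follows that

$$|u_t-\bar u|\le C\|H(\Sigma_t)-H(\bar\Sigma)\|\le CE\|\Delta\|,\qquad\|\Gamma\|\le CE\|\Delta\|.$$

Therefore

$$u_t'\Gamma u_t=\bar u'\Gamma\bar u+(u_t-\bar u)'\Gamma(u_t+\bar u)\le CE\|\Delta\|^2.$$

Lemma 5 now gives $\Sigma_t\in\mathcal S$ on $[0,T]$, a contradiction. For the second claim of (ii), apply the same argument to $t\mapsto\Sigma_{-t}$. The absence of overcoverage gives $\bar u'\Gamma\bar u\ge0$, hence $-u_t'\Gamma u_t\le CE\|\Delta\|^2$, and Lemma 5 applies with the minus sign.

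Finally, if no trajectory leaves $\mathcal S$, use (i). If one does, restart it at its first exit time, when it is still in the closed set $\mathcal S$, and use (ii). □

**Lemma 2.** *Let $\mathcal S$ be a closed set satisfying Assumption 1, and let $R<\infty$.*

*(i) There are $\kappa,C>0$, not depending on the DGP, such that $\bar L(\beta,\Sigma)\ge\kappa\log\|\Sigma\|_\infty-C$ on $B\times\mathcal S$. With probability tending to one, the same bound holds for $L_n$.*

*(ii) $\mathcal S_R$ is compact, and $\sup_{B\times\mathcal S_R}|L_n-\bar L|=o_P(1)$. The supremum is $O_P(n^{-1/2})$ if $E|\epsilon|^4<\infty$.*

*(iii) Let $\bar X_\beta=\int_0^1X_{\beta_0+s(\beta-\beta_0)}\,ds$. The coordinates of $\bar X_\beta'\Sigma^{-1}\epsilon$, for $(\beta,\Sigma)\in B\times\mathcal S_R$, form a Donsker class.*

*Proof.* The functions $g_\Sigma(w)=\|\Sigma(w)\|/\|\Sigma\|_\infty$ take values in $[0,1]$ and have supremum one. They form a relatively compact set of continuous functions. Since $W$ has full support, $\inf_\Sigma Eg_\Sigma\ge3\kappa$ for some $\kappa>0$. By the uniform law of large numbers, all their sample means exceed $2\kappa$ with probability tending to one. The event $\{g_\Sigma\ge\kappa\}$ then has both probability and empirical frequency at least $\kappa$. Now

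$$\log\det(\Sigma(w)/a)\ge\log(\|\Sigma(w)\|/a)\ge0$$

for all $w$, and the quadratic form in $\ell_{\beta,\Sigma}$ is nonnegative. Hence $\bar L$ and $L_n$ are at least $m\log a+\kappa\log(\kappa\|\Sigma\|_\infty/a)$. This is (i).

The set $\mathcal S_R$ is closed and contained in $[0,R]\cdot\mathcal N$. So $B\times\mathcal S_R$ is compact and has a finite entropy integral. On this set, $\ell_{\beta,\Sigma}$ is Lipschitz in $(\beta,\Sigma)$ with coefficient $C(1+|\epsilon|^2)$, and $\bar X_\beta'\Sigma^{-1}\epsilon$ is Lipschitz with coefficient $C|\epsilon|$. In any norm in which the coefficient is finite, the bracketing numbers of such a class are bounded by rescaled covering numbers of the index set (van der Vaart and Wellner, 1996, Theorem 2.7.11). Finite $L_1$ bracketing numbers imply the Glivenko–Cantelli property, and a finite $L_2$ bracketing integral implies the Donsker property (van der Vaart, 1998, Theorems 19.4 and 19.5). Parts (ii) and (iii) follow. □

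**Lemma 3.** *Let Assumption 1 hold, and use a prior $d\Pi_n\propto e^{\rho_n}d\Pi$ with $\sup_{\mathcal S}|\rho_n|=o(n)$. The posterior probability of any open set $U\supset\{\beta_0\}\times\mathcal M(\Omega)$ tends to one in probability.*

*Proof.* The minimizers of $\bar L$ are exactly the points of $\{\beta_0\}\times\mathcal M(\Omega)$. By Lemma 2 and continuity, $\bar L\ge L^*+4\eta$ outside $U$ for some $\eta>0$. By Lemma 2 again, with probability tending to one, $L_n\ge L^*+3\eta$ outside $U$, and $L_n\le L^*+\eta$ on a fixed neighborhood of a minimizer. That neighborhood has positive mass under $p\times\Pi$. The posterior probability of $U^c$ is then at most $C\exp(-n\eta+o(n))$. □

**Lemma 4.** *Let $\mathcal S$ satisfy Assumption 1. Let the prior for $\Sigma$ be carried by $\mathcal S$ and independent of $\beta$. It may depend on $n$ and on the covariates. If the posterior probability of every neighborhood of a fixed point $(\beta_0,\Sigma^*)\in B\times\mathcal S$ tends to one in probability, then (2) holds.*

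*Proof.* Choose $\delta_n\to0$ so slowly that $\sqrt n\,\delta_n\to\infty$ and the posterior probability of

$$U_n=\{|\beta-\beta_0|\le\delta_n,\ \|\Sigma-\Sigma^*\|_\infty\le\delta_n\}$$

tends to one in probability. It suffices to treat the posterior restricted to $U_n$. Put $h=\sqrt n(\beta-\beta_0)$. Since $e_\beta=\bar X_\beta(\beta-\beta_0)$, the restricted posterior density of $h$ given $\Sigma$ is proportional to

$$q_\Sigma(h)=1\{|h|\le\sqrt n\,\delta_n\}\,\frac{p(\beta)}{p(\beta_0)}\exp\big(h'G_n(\beta,\Sigma)-\tfrac12h'H_n(\beta,\Sigma)h\big).$$

Here $G_n$ is $\sqrt n$ times the sample mean of $\bar X_\beta'\Sigma^{-1}\epsilon$, and $H_n$ is the sample mean of $\bar X_\beta'\Sigma^{-1}\bar X_\beta$.

The summands of $G_n$ have mean zero for every $(\beta,\Sigma)$. Let $G_n^*=G_n(\beta_0,\Sigma^*)=HZ_n$. Lemma 2(iii), the Lipschitz continuity of $H_n$ and the law of large numbers give

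$$\eta_n=\sup_{U_n}\Big(|G_n-G_n^*|+\|H_n-H\|+\big|\log\{p(\beta)/p(\beta_0)\}\big|\Big)=o_P(1).$$

Let $q^*(h)=\exp(h'G_n^*-h'Hh/2)$. On the event $\{|G_n^*|\le A,\ \eta_n\le\eta\}$, uniformly in $\Sigma$,

$$\int|q_\Sigma-q^*|\,dh\le\int e^{A|h|-h'Hh/2}\Big(e^{\eta(1+|h|+|h|^2)}-1+1\{|h|>\sqrt n\,\delta_n\}\Big)dh.$$

By dominated convergence, the right side tends to zero as $\eta\to0$ and $n\to\infty$. Also, $\int q^*dh$ is bounded away from zero, and $G_n^*\Rightarrow N(0,J)$. The conditional posteriors therefore approach $N(Z_n,H^{-1})$ in total variation, uniformly in $\Sigma$. Averaging over $\Sigma$ proves (2). □

**Lemma 5.** *Let Assumption 1 hold. Let $\Sigma_t$, $t\in[0,T]$, be a continuously differentiable curve of positive definite functions in $\mathcal C$. Suppose that $\Sigma_0\in\mathcal S$ and $\dot\Sigma_t=\pm Xu_tu_t'X'$, with unit vectors $u_t$ and a fixed sign. Then all the sets $\mathcal M(\Sigma_t)$ lie in one $\mathcal S_R$. If, for some $C_0\geq0$,*

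$$\pm u_t'\big[J(\bar\Sigma,\Sigma_t)-H(\bar\Sigma)\big]u_t\le C_0E\|\Sigma_t-\bar\Sigma\|^2\quad\text{for all }t\text{ and all }\bar\Sigma\in\mathcal M(\Sigma_t),$$

*then $\Sigma_t\in\mathcal S$ for all $t\in[0,T]$.*

*Proof.* For $\bar\Sigma\in\mathcal M(\Sigma_t)$, we have $L(\bar\Sigma;\Sigma_t)\le L(\Sigma_0;\Sigma_t)\le C$. Lemma 2(i) gives the first claim.

Define $D(t)=\min_{\Sigma\in\mathcal S}K(\Sigma_t,\Sigma)$. This is a minimum over $\mathcal S_R$ of functions that are uniformly Lipschitz in $t$. So $D$ is Lipschitz, and $D(0)=0$. Let $t\in(0,T)$ be a point of differentiability, and take $\bar\Sigma\in\mathcal M(\Sigma_t)$. Since $D(s)\le K(\Sigma_s,\bar\Sigma)$ for all $s$, with equality at $s=t$,

$$D'(t)=E\operatorname{tr}\big[(\bar\Sigma^{-1}-\Sigma_t^{-1})\dot\Sigma_t\big]=\pm u_t'E\big[X'(\bar\Sigma^{-1}-\Sigma_t^{-1})X\big]u_t.$$

With $\Delta=\Sigma_t-\bar\Sigma$,

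$$\bar\Sigma^{-1}-\Sigma_t^{-1}=\bar\Sigma^{-1}\Delta\bar\Sigma^{-1}-\bar\Sigma^{-1}\Delta\Sigma_t^{-1}\Delta\bar\Sigma^{-1}.$$

The first term contributes $\pm u_t'[J(\bar\Sigma,\Sigma_t)-H(\bar\Sigma)]u_t$ to $D'(t)$. The second contributes at most $CE\|\Delta\|^2$ in absolute value. By the hypothesis and (5), $D'\le CD$ almost everywhere. Gronwall's inequality gives $D\equiv0$, so $\Sigma_t\in\mathcal S$. □

**Proof of Theorem 3.** Enumerate as $F_1,F_2,\dots$ the closed balls of $\mathcal S$ with positive rational radii and centers in a countable dense subset. For $n\ge3$, put $r_n=\exp(-\sqrt{\log n})$ and

$$\rho_n(\Sigma)=n\sum_{k\ge1}(\log n)^{-k}\,1\{\operatorname{dist}(\Sigma,F_k)\le r_n\},\qquad d\Pi_n\propto e^{\rho_n}d\Pi.$$

Then $0\le\rho_n\le n/(\log n-1)$, so Lemma 3 applies.

*The selected point.* Fix a DGP and let $M_0=\mathcal M(\Omega)$. Let $M_k=M_{k-1}\cap F_k$ if this set is nonempty, and $M_k=M_{k-1}$ otherwise. These are nested nonempty compact sets. Given two distinct points, some $F_k$ contains the first and not the second. Hence $\bigcap_kM_k$ is a single point $\Sigma^*$. Let $A_n$ be the closed ball of radius $r_n$ around $\Sigma^*$.

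*Other minimizers receive less prior weight.* Take $\Sigma\in M_0\setminus\{\Sigma^*\}$, and let $k$ be the first index with $\Sigma\notin M_k$. Then $\Sigma^*\in F_k$ and $\Sigma\notin F_k$. For $j<k$, $\Sigma\in F_j$ implies $M_j\subset F_j$ and thus $\Sigma^*\in F_j$. Choose a bounded open neighborhood $V$ of $\Sigma$ at a positive distance from every $F_j$, $j\le k$, that does not contain $\Sigma$. For large $n$, the $j$th indicator in $\rho_n$ is at most $1\{\Sigma\in F_j\}$ on $V$ for all $j\le k$. On $A_n$ it is at least $1\{\Sigma^*\in F_j\}$. Thus, for large $n$,

$$\inf_{A_n}\rho_n-\sup_V\rho_n\ge n(\log n)^{-k}-n\sum_{j>k}(\log n)^{-j}\ge\tfrac12n(\log n)^{-k}.$$

*The likelihood cannot compensate.* By Lemma 2(ii), $L_n\ge L^*-O_P(n^{-1/2})$ on $B\times V$. By the same lemma and Lipschitz continuity of $\bar L$, we have $L_n\le L^*+Cr_n+O_P(n^{-1/2})$ on $\{|\beta-\beta_0|\le r_n\}\times A_n$. The latter set has mass at least $C^{-1}r_n^d\exp(-r_n^{-\gamma})$ under $p\times\Pi$. The posterior probability of $B\times V$ is therefore at most

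$$Cr_n^{-d}\exp\Big(O_P(\sqrt n)+Cnr_n+r_n^{-\gamma}-\tfrac12n(\log n)^{-k}\Big)\xrightarrow{P}0.$$

For any $\delta>0$, finitely many such sets $V$ cover the compact set $\{\Sigma\in M_0:\|\Sigma-\Sigma^*\|_\infty\ge\delta\}$. Together with the open $\delta$-ball around $\Sigma^*$, they form a neighborhood of $M_0$. By Lemma 3, the posterior concentrates at $(\beta_0,\Sigma^*)$, and Lemma 4 gives (2).

Under (a), identity (6) gives $J\preceq H$ at every point of $\mathcal M(\Omega)$, so the intervals are valid. If (a) fails, Theorem 1 supplies a normal DGP with a continuous $\Omega$, a unique pseudo true covariance and $v'Jv>v'Hv$ for some $v$. This DGP has four moments, and (3) shows undercoverage under $\Pi_n$ as well. □

**Proof of Proposition 1.** Let $\mathcal S_0$ be the support of the baseline. Let $\mathcal K$ be the set of matrix functions $X\Lambda X'$ in (i), or of the finite sums in (ii). The support of $\Sigma$ is the closure of $\mathcal S_0+\mathcal K$. Since $0\in\mathcal K$ and $\mathcal K+\mathcal K\subset\mathcal K$, the support contains $\mathcal S_0$ and satisfies (a). The lower bound $aI$ is inherited from the baseline.

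For $S\in\mathcal S_0$ and nonzero $T\in\mathcal K$, positive semidefiniteness gives

$$\frac{S+T}{\|S+T\|_\infty}=t_1\frac{S}{\|S\|_\infty}+t_2\frac{T}{\|T\|_\infty}\quad\text{with }t_1,t_2\in[0,1].$$

So it suffices to check the entropy condition for the normalized elements of $\mathcal K$. In (i) they lie in the unit ball of a finite dimensional space. In (ii), the Hölder norm of $T$ is at most $C\sum_j|u_j|^2$. The matrices $E(X_\beta'X_\beta)$ are uniformly positive definite on $B$, so $\sum_j|u_j|^2\le CE\operatorname{tr}T\le C\|T\|_\infty$. The normalized elements thus lie in a Hölder ball of order greater than $k/2$. □

**Proof of Proposition 2.** The set $\mathcal S^+=\{S+X\Lambda X':\Lambda\succeq0\}$ satisfies Assumption 1 and is closed. Closedness follows from

$$m\|X\Lambda X'\|_\infty\ge\operatorname{tr}\{\Lambda E(X'X)\}\ge C^{-1}\operatorname{tr}\Lambda. \tag{7}$$

So Lemmas 2 and 4 apply to $\mathcal S^+$. Let $\Sigma_t=S+X\Lambda_tX'$ solve (4), and write $\hat\Sigma_t=S+X\hat\Lambda_tX'$. For $\Lambda\succeq0$ with $\operatorname{tr}\Lambda\le T$, the summands of $\hat H(\Lambda)$ form a bounded Lipschitz parametric class. Hence $\hat H(\Lambda)-H(S+X\Lambda X')=O_P(n^{-1/2})$ uniformly on this set. Gronwall's inequality gives $\sup_{t\le T}\|\hat\Lambda_t-\Lambda_t\|=O_P(n^{-1/2})$. With Lemma 2(ii),

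$$\sup_{\beta\in B,\,t\le T}\big|L_n(\beta,\hat\Sigma_t)-\bar L(\beta,\Sigma_t)\big|=O_P(n^{-1/2})\quad\text{for every }T. \tag{8}$$

The function $f(t)=L(\Sigma_t;\Omega)$ is continuously differentiable. By (7) and Lemma 2(i), it tends to infinity. Let $t^*$ be its smallest minimizer on $[0,\infty)$, and put $f^*=f(t^*)$.

The posterior density of $(\beta,t)$ is proportional to $p(\beta)\exp\{-nL_n(\beta,\hat\Sigma_t)/2-n^{3/4}t\}$. Integrating over $|\beta-\beta_0|\le n^{-1/2}$ and $t^*\le t\le t^*+n^{-1/2}$, and using (8), bounds its total integral below by

$$\exp\{-nf^*/2-n^{3/4}t^*-O_P(\sqrt n)\}.$$

Fix $\delta>0$. Three regions have negligible posterior probability.

1. Since $\operatorname{tr}\hat\Lambda_t=t$, inequality (7) and Lemma 2(i) give a $T>t^*+\delta$ such that $L_n\ge f^*+1$ for all $t>T$, with probability tending to one. This region has posterior probability at most $\exp\{-n/2+o_P(n)\}$.
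2. If $t\le T$ and either $t\le t^*-\delta$ or $|\beta-\beta_0|\ge\delta$, then $\bar L\ge f^*+\eta$ for some $\eta>0$. By (8), this region has probability at most $\exp\{-n\eta/2+o_P(n)\}$.
3. By (8), the region $t^*+\delta\le t\le T$ has probability at most $\exp\{-\delta n^{3/4}+O_P(\sqrt n)\}$.

The posterior of $(\beta,\hat\Sigma_t)$ thus concentrates at $(\beta_0,\Sigma_{t^*})$. Lemma 4 gives (2) with $\Sigma^*=\Sigma_{t^*}$.

By (6), $f'(t^*)=u'(H-J)u$ with $u=u(\Sigma^*)$. This derivative is nonnegative, and it is zero if $t^*>0$. By (3), the interval is valid, and it is exact if $t^*>0$. Finally, if $\Omega\succ S$ almost surely, then with $u=u(S)$,

$$f'(0)=-E\big[u'X'S^{-1}(\Omega-S)S^{-1}Xu\big]<0,$$

so $t^*>0$. □

**Proof of Proposition 3.** The proof conditions on the errors up to sign, as in Efron (1969). We first show that, for $s\in\mathbb R$ and $h\ge0$,

$$\cosh(s)\,e^{-h/2}\le e^{3h^2/4}(1+h)^{-1/2}\exp\Big(\frac{s^2}{2(1+h)}\Big). \tag{9}$$

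By convex duality, $\log\cosh s=\max_{|x|\le1}\{xs-I(x)\}$, where

$$I(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}\ge\frac{x^2}2+\frac{x^4}{12}.$$

Since $xs\le s^2/\{2(1+h)\}+(1+h)x^2/2$,

$$\log\cosh s-\frac{s^2}{2(1+h)}\le\max_x\Big(\frac{hx^2}2-\frac{x^4}{12}\Big)=\frac{3h^2}4.$$

Together with $e^{-h/2}\le(1+h)^{-1/2}$, this proves (9).

Let $\phi(\cdot\,;\Sigma)$ be the $N(0,\Sigma)$ density. Put $\Sigma_i=S_i+X_i\Lambda X_i'$ and

$$s_i=b'X_i'\Sigma_i^{-1}\epsilon_i,\qquad h_i=b'X_i'\Sigma_i^{-1}X_ib\le|X_ib|^2/a.$$

Expanding the quadratic form, and using the rank one formulas for inverses and determinants,

$$\phi(\epsilon_i-X_ib;\Sigma_i)=\phi(\epsilon_i;\Sigma_i)\,e^{s_i-h_i/2},$$

$$\phi(\epsilon_i;\Sigma_i+X_ibb'X_i')=\phi(\epsilon_i;\Sigma_i)(1+h_i)^{-1/2}\exp\Big(\frac{s_i^2}{2(1+h_i)}\Big).$$

Multiply the errors by independent uniform signs. This changes neither their joint distribution nor $M(\beta_0)$, which is positive and finite. Averaging $M(\beta_0+b)$ over the signs replaces each $e^{s_i}$ by $\cosh s_i$. By (9), the average is at most

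$$\exp\Big(\frac3{4a^2}\sum_i|X_ib|^4\Big)\int\prod_i\phi\big(\epsilon_i;S_i+X_i(\Lambda+bb')X_i'\big)\,d\Pi(S_1,\dots,S_n,\Lambda).$$

The prior density of $\Lambda+bb'$ is at most $e^{\tau|b|^2}$ times that of $\Lambda$. So the integral is at most $e^{\tau|b|^2}M(\beta_0)$. Divide by $M(\beta_0)$ and take expectations. □
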